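# Information Divergence among the f-Divergences or How to Use a Rare Letter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Harremoës and Tishby showed that if a Csiszár $f$-divergence with differentiable $f$ always has the mixture as an optimal reconstruction point, then it is proportional to information divergence. Here this theorem is proved by making one letter rare and taking one derivative. The proof needs no Lagrange multiplier, no Jensen-type functional equation and no Bregman representation, and it is the same for every finite alphabet with at least two letters. A few more lines cover convex $f$ that are not differentiable. In an independent section we prove their theorem on additive separable reflexive divergences, for strictly positive distributions, without any regularity assumption.

## I. INTRODUCTION

Suppose that a variable $X$ is compressed to $\hat X$ in order to predict another variable $Y$, which takes values in a finite alphabet $\mathbb B$. Each value $x$ determines a conditional distribution $\Phi(x)$ of $Y$. The decoder announces a distribution $Q$ on $\mathbb B$ and suffers a distortion $d(\Phi(x),Q)$. The information bottleneck method [1] corresponds to taking for $d$ the *information divergence*

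$$D(P\|Q)=\sum_{i\in\mathbb B}p_i\log\frac{p_i}{q_i}.$$

Harremoës and Tishby [2] asked whether another divergence could serve equally well. Natural candidates are the *Csiszár $f$-divergences*

$$D_f(P,Q)=\sum_{i\in\mathbb B}p_i\,f\!\left(\frac{q_i}{p_i}\right),$$

where $f:(0,\infty)\to\mathbb R$ is convex and $f(1)=0$. Terms with vanishing probabilities are defined by the usual limits, and $0\cdot\infty=0$. Adding a multiple of $z-1$ to $f(z)$ does not change $D_f$. The other common convention replaces $f(z)$ by $zf(1/z)$, which affects neither convexity nor differentiability.

The main uniqueness result of [2], Theorem 5 there, concerns the *mixture inequality*

$$\sum_j s_j\,d(P_j,Q)\ \ge\ \sum_j s_j\,d(P_j,\bar P),\qquad \bar P=\sum_j s_jP_j, \tag{1}$$

where $(s_j)$ is a probability vector. It says that an $f$-divergence with differentiable $f$ that always satisfies (1) is a multiple of information divergence. As a corollary, the only $f$-divergences that are also *Bregman divergences*

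$$B_G(P,Q)=G(P)-G(Q)-(P-Q)\cdot\nabla G(Q)$$

are these multiples. Here $G$ is convex on the simplex and differentiable on its relative interior.

The proof in [2] uses a Lagrange multiplier. The multiplier is evaluated at a letter that has the same probability under all the $P_j$, and this leads to an equation of Jensen type for an auxiliary function. On a binary alphabet such a letter exists only if the $P_j$ coincide, so the argument needs three letters.

Versions of the corollary are also due to Csiszár [3] and Amari [4]. Jiao, Courtade, No, Venkat and Weissman [5, Thm. 5] pointed out that the binary case had been left open and proved the corollary for all alphabet sizes. For three or more letters it also follows from the characterization of Bregman divergences that satisfy sufficiency [5], [6]. These results on Bregman divergences give the theorem itself only after a Bregman representation has been derived from (1), as is done under smoothness assumptions in [7]. Recently Bec, Le Corre and Garivier [8] used Lagrange conditions to characterize information divergence, among $f$-divergences of class $C^2$, by a related projection property.

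Our proof uses none of these results. It applies (1) to two distributions under which one letter is rare. The limit involved is the familiar passage from Bernoulli probabilities to Poisson intensities. What remains is a first order condition in one variable, of the kind used since Gauss to characterize a distribution by its maximum likelihood estimator. See [9], [10] for scale families and [11] for loss functions that elicit the mean. Separating the variables between two likelihood ratios is also a known device; compare [5]. Our contribution is the observation that the rare letter reduces the whole theorem to this one step.

## II. THE BOTTLENECK EQUATIONS

Fix an encoder and a value $\hat x$. Let the $P_j$ be the distributions $\Phi(x)$, weighted by the conditional distribution of $X$ given $\hat X=\hat x$. Then $\bar P$ is the conditional distribution of $Y$ given $\hat X=\hat x$, and (1) says that the decoder can do no better than to announce it. This choice of reconstruction point is one of the bottleneck equations. For information divergence it gives the mean distortion $I(X;Y)-I(\hat X;Y)$, so the rate distortion problem becomes the bottleneck problem.

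The obstacle in using (1) is that one probability of $Q$ cannot be varied alone. If the letter is rare, however, the other letters absorb the change at negligible cost.

*Theorem 1:* Let $\mathbb B$ be a fixed finite alphabet with at least two letters, and let $f:(0,\infty)\to\mathbb R$ be differentiable with $f(1)=0$. Assume that $d=D_f$ satisfies (1) for all mixtures of two strictly positive distributions and all strictly positive $Q$. Then there are constants $\alpha$ and $c$ such that

$$f(z)=-\alpha\log z+c\,(z-1).$$

Hence $D_f(P,Q)=\alpha D(P\|Q)$ for all $P$ and $Q$.

*Proof:* After subtracting $f'(1)(z-1)$ we may assume that $f'(1)=0$. Let $R_t$ give probability $t$ to the first letter and spread $1-t$ evenly over the others. For fixed $x,y>0$ and $\varepsilon\downarrow0$,

$$D_f(R_{\varepsilon/x},R_{\varepsilon y})
=\frac{\varepsilon}{x}f(xy)+\Big(1-\frac{\varepsilon}{x}\Big)f\Big(\frac{1-\varepsilon y}{1-\varepsilon/x}\Big)
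=\frac{\varepsilon}{x}f(xy)+o(\varepsilon), \tag{2}$$

because $f(1)=f'(1)=0$. For $0<u<1<v$ and small $\varepsilon$ we have the mixture

$$R_\varepsilon=\frac{u(v-1)}{v-u}\,R_{\varepsilon/u}+\frac{v(1-u)}{v-u}\,R_{\varepsilon/v}.$$

Apply (1) to it with $Q=R_{\varepsilon y}$, multiply by $(v-u)/\varepsilon$, and let $\varepsilon\downarrow0$. By (2),

$$(v-1)f(uy)+(1-u)f(vy)\ \ge\ (v-1)f(u)+(1-u)f(v) \tag{3}$$

for all $y>0$. The left side is thus minimal at $y=1$, so its derivative vanishes there:

$$\frac{uf'(u)}{u-1}=\frac{vf'(v)}{v-1}. \tag{4}$$

Since $u$ and $v$ vary independently, both sides equal a constant $\alpha$. Therefore $f'(z)=\alpha(1-1/z)$ for all $z>0$, and $f(z)=\alpha(z-1-\log z)$. ■

*Remark 2:* This proves [2, Thm. 5] in full, including the binary case. Convexity was not used; when $f$ is convex we get $\alpha\ge0$. Distributions with zeros need no separate treatment, because $f$ itself has been determined. The remaining sections are supplements, and Theorem 1 does not depend on them.

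## III. DIFFERENTIABILITY

Some $f$-divergences, such as variational distance, come from a function with a corner. A corner at $1$ adds one term to (2), and corners elsewhere do no harm. We use the standard fact that a convex function on an open interval is differentiable outside a countable set and is an indefinite integral of its derivative [12, Cor. 24.2.1 and Thm. 25.3].

*Theorem 3:* Theorem 1 remains true if $f$ is assumed convex instead of differentiable.

*Proof:* Subtract a multiple of $z-1$ so that the left and right derivatives of $f$ at $1$ are $-\kappa$ and $\kappa$, with $\kappa\ge0$. The second term in the middle of (2) is now $(\varepsilon/x)\,\kappa\,|xy-1|+o(\varepsilon)$. Hence (3) holds with $f$ replaced by the convex function

$$F(z)=f(z)+\kappa|z-1|.$$

So (4) holds for $F$ whenever $F$ is differentiable at $u$ and $v$, and integration gives $F(z)=\alpha(z-1-\log z)$. This function is differentiable at $1$, while the one-sided derivatives of $F$ at $1$ are $\pm2\kappa$. Thus $\kappa=0$ and $f=F$. ■

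For a Bregman divergence the definition gives

$$\sum_j s_jB_G(P_j,Q)-\sum_j s_jB_G(P_j,\bar P)=G(\bar P)-G(Q)-(\bar P-Q)\cdot\nabla G(Q)\ \ge\ 0$$

for strictly positive distributions, which is (1). Theorem 3 therefore yields [2, Cor. 6] in the form established in [5, Thm. 5].

*Corollary 4:* On any finite alphabet with at least two letters, a Csiszár $f$-divergence that is also a Bregman divergence equals $\alpha D(P\|Q)$ for some $\alpha\ge0$.

## IV. ADDITIVITY

A second characterization in [2], Theorem 1 there, concerns divergences that are *separable*, $d(P,Q)=\sum_i\delta(p_i,q_i)$. Such a divergence is *reflexive* if $d\ge0$ and $d(P,P)=0$, and it is *additive* if

$$d(P_1\times P_2,\,Q_1\times Q_2)=d(P_1,Q_1)+d(P_2,Q_2).$$

These conditions do not distinguish information divergence from its reverse. The proof in [2] works on $T=(0,1)^2$ and takes second derivatives of $\delta$, although the statement does not assume that they exist. For completeness we give a proof that needs no regularity.

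The opening reduction to Cauchy's equation is standard for equations of sum form [13], and the final second difference plays the role of the second derivative in [2]. For Csiszár $f$-divergences the conclusion is also contained in the classification of Cruz, Calmon and Yu [14].

Call $A$ a *Cauchy function* if $A(w+w')=A(w)+A(w')$ whenever all three points lie in its domain. We need two classical facts [15]:

- A Cauchy function on an interval $(0,c)$ or on $T$ extends to a Cauchy function on $\mathbb R$ or $\mathbb R^2$, respectively. (Extend first by $nA(w/n)$ and then by differences.)
- A Cauchy function that is nonnegative on $T$ is linear.

*Theorem 5:* Let $\delta:T\to\mathbb R$ be any function. Define $d(P,Q)=\sum_i\delta(p_i,q_i)$ for strictly positive distributions on all finite alphabets with at least two letters. If $d$ is reflexive and additive, then there are $a,b\ge0$ such that for all these distributions

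$$d(P,Q)=a\,D(P\|Q)+b\,D(Q\|P).$$

*Proof:* Represent a letter by its pair of probabilities $w=(p,q)\in T$, and multiply pairs coordinatewise. For $\rho=(r,s)\in T$ put $\rho'=(1-r,1-s)$. Splitting the letter $w$ into $\rho w$ and $\rho'w$ changes $d$ by

$$\varphi_\rho(w)=\delta(\rho w)+\delta(\rho'w)-\delta(w).$$

First we show that $\varphi_\rho$ is linear. By additivity,

$$\sum_i\varphi_\rho(w_i)=d\big((r,1-r),(s,1-s)\big) \tag{5}$$

whenever the points $w_i\in T$ sum to $e=(1,1)$. Comparing the lists $(w,\,w',\,e-w-w')$ and $(w+w',\,e-w-w')$ shows that $\varphi_\rho$ is a Cauchy function.

Now start from the list $(w,\,e-w)$. Split $w$, then split both of its parts, and so on, always using $\rho$. The parts sum to $w$, so each round changes $d$ by $\varphi_\rho(w)$. As $d$ stays nonnegative, $\varphi_\rho(w)\ge0$. Hence

$$\varphi_\rho(p,q)=a_\rho p+b_\rho q,\qquad a_\rho,b_\rho\ge0. \tag{6}$$

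Next we make $\delta$ homogeneous. If $r=s$, then (5) and (6) give $\varphi_\rho=0$. So $\delta$ is a Cauchy function on the part in $T$ of each ray from the origin. Since $\mathbb R^2$ is the direct sum of the lines spanned by $(1,1)$ and $(1,2)$, some Cauchy function $A$ on $\mathbb R^2$ agrees with $\delta$ along these two rays. We have $A(e)=2\delta(\tfrac12,\tfrac12)=0$, so subtracting $A$ from $\delta$ changes neither $d$ nor $\varphi_\rho$. We may thus assume that $\delta$ vanishes along both rays.

For $0<t<1$ put $\psi(w)=\delta(tw)-t\delta(w)$. By (6),

$$\psi(\rho w)+\psi(\rho'w)-\psi(w)=\varphi_\rho(tw)-t\varphi_\rho(w)=0$$

for all $\rho,w\in T$. So $\psi$ is a Cauchy function that vanishes along two independent rays, and therefore $\psi=0$. This means that $\delta(p,q)=p\,f(q/p)$ for some function $f$ with $f(1)=0$.

Finally we determine $f$. Equation (6) now reads

$$r\,f\Big(\frac{s}{r}\,z\Big)+(1-r)\,f\Big(\frac{1-s}{1-r}\,z\Big)-f(z)=a_\rho+b_\rho z\ \ge\ 0$$

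for all $z>0$. Every convex combination $z=rz_1+(1-r)z_2$ of positive numbers occurs here, with $s=rz_1/z$. Hence $f$ is convex, and in particular continuous. The choice $\rho=(\frac12,\frac{1+h}2)$ shows that

$$\frac{f(z+hz)-2f(z)+f(z-hz)}{h^2} \tag{7}$$

is an affine function of $z$ with nonnegative coefficients.

As $h\downarrow0$, (7) tends to $z^2f''$ in the sense of Schwartz distributions. Indeed, for a test function $\eta$ we have $\int f(\lambda z)\eta(z)\,dz=\int f(z)\,\lambda^{-1}\eta(z/\lambda)\,dz$. This is a smooth function of $\lambda$, with second derivative $\int f\,(z^2\eta)''\,dz$ at $\lambda=1$.

The affine functions with nonnegative coefficients form a closed cone in a two-dimensional space, so $z^2f''=a+bz$ with $a,b\ge0$. Thus

$$f(z)=-a\log z+b\,z\log z+c\,(z-1),$$

which gives the stated form of $d$. ■

## V. CONCLUSION

To see that an $f$-divergence other than a multiple of information divergence violates the mixture inequality, it is enough to mix two distributions with one rare letter. The table compares the proof of Theorem 1 with the original one.

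| | Proof in [2] | Proof of Theorem 1 |
|---|---|---|
| Letters needed | Three | Two |
| Minimization | Over the simplex | Over one free variable |
| Constraint $\sum_i q_i=1$ | Multiplier, evaluated at an extra letter | Removed by the expansion (2) |
| Equation obtained | Of Jensen type, for an auxiliary function | Equation (4), which gives $f'$ directly |

The same computation covers all convex $f$ and gives the result on Bregman divergences as a corollary. Among Csiszár $f$-divergences on any finite alphabet with at least two letters, the optimality of the bottleneck reconstruction points therefore fixes the distortion measure up to a nonnegative factor.
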